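# The exact scalability threshold of Cohen–Grossberg networks with time-varying inputs and delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Russo and Middleton showed that diagonally dominant Cohen–Grossberg networks with constant inputs are scalable if the delayed coupling, multiplied by the ratio $\kappa$ of the amplification bounds, is below the dominance margin. They left time-varying inputs open. We treat this case for the class of all such networks with a given bound on the delay-free coupling. Their condition and their disturbance gain become exact for delay-independent scalability of the class once $\kappa$ is replaced by an explicit constant $\hat\kappa$. This constant grows linearly with the delay-free coupling, so no fixed safety factor extends the original condition. Beyond the threshold we construct sparse tanh networks that are individually stable but not scalable. For delays confined to a window, we find the threshold up to a factor depending only on $\kappa$. We find it exactly for constant delays and in the limits of narrow and wide windows.

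## I. Introduction

A network can be stable at every size and still amplify disturbances more and more as it grows. This was recognized early for vehicle strings [2], and it has led to stability notions whose estimates do not depend on the number of agents [3]. Networks that admit such estimates are called *scalable*.

Xie, Russo and Middleton [1] extended scalability to nonlinear networks with delays, including the neural networks of Cohen and Grossberg [4]. Suppose that the delay-free part of such a network is diagonally dominant with margin $\bar\sigma$, that the delayed coupling is at most $\underline\sigma$, and that the amplification functions vary by a factor of at most $\kappa$. For a constant input, [1, Proposition 4] proves scalability about the equilibrium with the condition and disturbance gain

$$\kappa\underline\sigma<\bar\sigma,\qquad \text{gain}=\frac{\kappa}{\bar\sigma-\kappa\underline\sigma}.\tag{1}$$

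The conclusions of [1] ask about time-varying input patterns, about conditions that use bounds on the delay, and about conservativeness. For this model we: (i) find the exact counterpart of (1) for time-varying inputs; (ii) construct the networks that limit it; (iii) quantify what a bound on the delay can add.

*Related work:* The proofs in [1] combine max-separable metrics with Halanay's inequality. Later work adds integral action [5] and learned Razumikhin certificates [6], and these conditions are also sufficient ones. For non-autonomous Cohen–Grossberg networks of a fixed size, there are sufficient stability criteria of M-matrix or dominance type [7]–[9]. Those of [7] do not require positive amplification functions. We know of no earlier determination of the optimal size-independent gain or threshold.

Some of our ingredients are borrowed. The storage function $|\int dx/p(x)|$ is standard for this model. Sampling is represented by a sawtooth delay, as in [10]. Our main estimate is a dynamic programming verification argument, and its straight switching line resembles the bang-bang laws of [11]. Equation (3) below is the equation for the generating function of the Borel distribution [12].

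*Statement of the contributions:* We consider all networks that satisfy the dominance assumptions of [1] and have delay-free coupling at most $\alpha$, under arbitrary inputs. For $\kappa>1$, let

$$\hat\kappa:=\frac{\kappa-\zeta}{1-\zeta},\qquad\text{where }\zeta\in[0,1)\text{ solves }\quad\zeta\,\kappa^{\frac{1-\zeta}{\kappa-1}}=\frac{\alpha}{\alpha+\bar\sigma}.\tag{2}$$

- The class is scalable for all bounded delays, with a gain independent of the delay bound, if and only if $\hat\kappa\underline\sigma<\bar\sigma$. The least such gain is $\hat\kappa/(\bar\sigma-\hat\kappa\underline\sigma)$.
- As $\alpha/\bar\sigma\to\infty$, we have $\hat\kappa\sim(\kappa-1-\ln\kappa)\alpha/\bar\sigma$. Even without delays, the worst gain is therefore quadratic in $1/\bar\sigma$ for fixed $\alpha>0$.
- If the delay varies in a window of width $h$, the constant that must replace $\kappa$ in the condition of (1) equals $1$ for $h=0$. It tends to $\kappa$ as $h\downarrow0$ and to $\hat\kappa$ as $h\to\infty$. We determine it for every $h$ up to a factor depending only on $\kappa$.

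Throughout, necessity refers to the class. An individual network may tolerate more coupling.

## II. Mathematical preliminaries

Inequalities between vectors or matrices are entrywise, $\mathbf 1$ is the vector of ones, and $0^0=1$. Differential relations for locally absolutely continuous functions hold almost everywhere. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. We fix $\kappa>1$ and set

$$\Delta:=\frac{\ln\kappa}{\kappa-1}\in(0,1),\qquad \mu:=\kappa-1-\ln\kappa>0 .$$

The map $\zeta\mapsto\zeta e^{\Delta(1-\zeta)}$ increases from $0$ to $1$ on $[0,1]$. Hence, for each $r\in[0,1)$, a unique $\zeta\in[0,1)$ satisfies

$$\zeta=re^{-\Delta(1-\zeta)}.\tag{3}$$

*Useful results:* The first is the comparison principle for cooperative systems, see e.g. [13].

**Lemma 1.** *Let $F(t,y)$ be piecewise continuous in $t$ and locally Lipschitz in $y$, with $F_i$ nondecreasing in $y_j$ for $j\ne i$. If $\dot y\le F(t,y)$, $\dot{\bar y}\ge F(t,\bar y)$ and $y(t_0)\le\bar y(t_0)$, then $y\le\bar y$ for $t\ge t_0$.*

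The second is proved in the Appendix. Let $\rho(y)=\kappa$ for $y<0$ and $\rho(y)=1$ for $y\ge0$. Put $\phi_{-1}\equiv0$ and define, for $k\ge0$ and $t\ge0$,

$$\dot\phi_k(t)=\rho(t-k\Delta)\,\omega_k(t),\qquad \omega_k:=\phi_{k-1}-\phi_k,\tag{4}$$

with $\phi_0(0)=1$ and $\phi_k(0)=0$ for $k\ge1$. Write $I_k:=\int_0^\infty\phi_k$.

**Lemma 2.** *For all $k\ge0$ and $r\in[0,1)$, with $\zeta$ given by (3):*

*(i) $\dot\phi_k=\max\{\omega_k,\kappa\omega_k\}$ and $0\le\phi_k(t)\le\pi_k(t):=e^{-t}\sum_{j=0}^kt^j/j!$;*

*(ii) $(1-r)\sum_{k\ge0}r^k\kappa I_k=(\kappa-\zeta)/(1-\zeta)$, and this quantity is asymptotic to $\mu/(1-r)$ as $r\to1$;*

*(iii) $\kappa+\mu k\le\kappa I_k\le\kappa+(\kappa-1)k$ and $\int_{2k+2}^\infty\phi_k\le1/4$.*

## III. Statement of the problem

For $i=1,\dots,N$ and $t\ge0$, consider

$$\dot x_i=p_i(x_i)\Big(-c_i(x_i)+\sum_{j}a_{ij}g_j(x_j)+\sum_{j}b_{ij}g_j^{(\tau)}\big(x_j(t-\tau(t))\big)+u_i(t)+d_i(t)\Big).\tag{5}$$

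The functions $p_i,c_i,g_i,g_i^{(\tau)}$ are smooth. The inputs $u_i$ and the bounded disturbances $d_i$ are piecewise continuous. The delay is continuous, with values in a window $[\tau_1,\tau_0]\subset[0,\infty)$ of width $h:=\tau_0-\tau_1$. Initial histories are continuous. For all $i$ and all $x\in\mathbb R^N$ we assume:

- **A1** $\;1\le p_i(x_i)\le\kappa$;
- **A2** $\;-c_i'(x_i)+a_{ii}g_i'(x_i)+\sum_{j\ne i}|a_{ij}g_j'(x_j)|\le-\bar\sigma<0$;
- **A3** $\;\sum_j|b_{ij}\,(g_j^{(\tau)})'(x_j)|\le\underline\sigma$;
- **A4** $\;\sum_{j\ne i}|a_{ij}g_j'(x_j)|\le\alpha$.

These assumptions give a one-sided linear growth bound, so solutions exist for all $t\ge0$.

**Remark 1.** A2 and A3 are conditions C2 and C3 of [1, Proposition 4]. Bounds $\underline p\le p_i\le\bar p$ reduce to A1, with $\kappa=\bar p/\underline p$, by a change of time unit that multiplies the delays by $\underline p$. A4 is absent from [1]. Proposition 1 shows that it cannot be dropped when inputs vary.

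### A. Scalability goal

A *desired solution* $x^d$ is any solution of (5) with $d=0$. For a solution $x$ with the same input and delay, put

$$z_i:=|x_i-x_i^d|,\qquad Z_0:=\sup_{-\tau_0\le s\le0}|z(s)|_\infty,\qquad D:=\max_i\sup_t|d_i(t)|.$$

**Definition 1** (after [1]). A set of networks is *$\mathcal L_\infty$-scalable-input-to-state stable*, or simply *scalable*, if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that

$$|z(t)|_\infty\le\beta(Z_0,t)+\gamma(D),\qquad t\ge0,$$

for every member, every disturbance and every pair $x,x^d$. For a single network this is input-to-state stability (ISS).

We fix $\kappa,\bar\sigma,\alpha,\tau_1$ and write $\mathcal C(\underline\sigma,h)$ for the set of all networks satisfying A1–A4, with any $N$, any inputs and any delay in the window. Our goal is to find

$$\kappa^*(h):=\frac{\bar\sigma}{\sup\{\underline\sigma:\ \mathcal C(\underline\sigma,h)\text{ is scalable}\}},$$

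the best constant that can replace $\kappa$ in the condition of (1). From now on $\ell:=\alpha+\bar\sigma$ and $r:=\alpha/\ell$, so that (2) and (3) define the same $\zeta$.

**Definition 2.** A *fragile family* is a sequence of networks, each of them ISS, that is not scalable and has the following form. The networks share one periodic delay and one amplification function. They have $c_i(x)=\ell x$, tanh activations and at most two incoming links per neuron. Their inputs are continuous, periodic and bounded uniformly in $N$.

## IV. Technical results

Our main result is the exact counterpart of (1).

**Proposition 1.** *Let $\hat\kappa$ be given by (2).*

*(i) If $\hat\kappa\underline\sigma<\bar\sigma$, then $\mathcal C(\underline\sigma,h)$ is scalable for every $h$. More precisely, there are $C,\lambda>0$, depending only on $\kappa,\alpha,\bar\sigma,\underline\sigma,\tau_0$, such that*

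$$|z(t)|_\infty\le Ce^{-\lambda t}Z_0+\frac{\hat\kappa}{\bar\sigma-\hat\kappa\underline\sigma}\,D,\qquad\forall t\ge0,\ \forall N.\tag{6}$$

*(ii) If $\mathcal C(\underline\sigma,h)$ is scalable for every $h$ with the same $\gamma$, then $\hat\kappa\underline\sigma<\bar\sigma$ and $\gamma(s)\ge\hat\kappa s/(\bar\sigma-\hat\kappa\underline\sigma)$ for all $s\ge0$.*

*(iii) If $\hat\kappa\underline\sigma>\bar\sigma$, then $\mathcal C(\underline\sigma,h)$ contains a fragile family for all large $h$.*

**Remark 2.** Lemma 2 gives

$$\kappa+\mu\frac{\alpha}{\bar\sigma}\le\hat\kappa\le\kappa+(\kappa-1)\frac{\alpha}{\bar\sigma},\tag{7}$$

and the lower bound is asymptotically exact as $\alpha/\bar\sigma\to\infty$. Thus (1) carries over to time-varying inputs precisely when $\alpha=0$. Without A4 the class is not scalable, even for $\underline\sigma=0$.

We prove (i) here, and (ii) and (iii) in Section V. The key step is the following estimate.

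**Lemma 3.** *Let $A\ge0$ be an $N\times N$ matrix with row sums at most $\alpha$. Let $V\ge0$ be locally absolutely continuous, let $z,f$ be measurable and locally bounded, and suppose that*

$$V\le z\le\kappa V,\qquad \dot V\le(A-\ell I)z+f.\tag{8}$$

*Then*

$$|z(t)|_\infty\le H(t)|z(0)|_\infty+\int_0^tH(t-s)|f(s)|_\infty\,ds,\tag{9}$$

*where $H(t):=\kappa\sum_{k\ge0}r^k\phi_k(\ell t)$ satisfies $\int_0^\infty H=\hat\kappa/\bar\sigma$ and $H(t)\le(\kappa\ell/\bar\sigma)e^{-\bar\sigma t}$.*

*Proof.* Let $R:=A/\ell$, so that $R^k\ge0$ and $\|R^k\|_\infty\le r^k$. Fix $t$ and set

$$Y(s):=\sum_{k\ge0}\phi_k(\ell(t-s))R^kV(s),\qquad0\le s\le t.$$

Since $|\phi_k|\le1$ and $|\dot\phi_k|\le\kappa$, we may differentiate termwise. Using (8) and shifting the summation index gives

$$\dot Y\le\ell\sum_{k\ge0}R^k\big(\omega_kz-\dot\phi_kV\big)+\sum_{k\ge0}\phi_kR^kf,$$

with $\phi_k,\dot\phi_k,\omega_k$ evaluated at $\ell(t-s)$. By (8) and Lemma 2(i),

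$$\omega_kz\le\max\{\omega_k,\kappa\omega_k\}V=\dot\phi_kV,$$

so the first sum is nonpositive. Integrating, and using $Y(t)=V(t)\ge z(t)/\kappa$, yields (9).

The integral of $H$ follows from Lemma 2(ii) and $\ell(1-r)=\bar\sigma$. The pointwise bound follows from $\sum_kr^k\pi_k(t)=e^{-(1-r)t}/(1-r)$. ∎

*Proof of Proposition 1(i).* Let

$$V_i:=\Big|\int_{x_i^d}^{x_i}\frac{ds}{p_i(s)}\Big|,$$

so that $V\le z\le\kappa V$. Define $A_{ij}:=\sup|a_{ij}g_j'|$ for $j\ne i$, $\alpha_i:=\sum_{j\ne i}A_{ij}$, and $B_{ij}:=\sup|b_{ij}(g_j^{(\tau)})'|$.

The coordinates of $x$ vary independently in A2–A4. Hence $\alpha_i\le\alpha$, the row sums of $B$ are at most $\underline\sigma$, and $c_i'-a_{ii}g_i'\ge\bar\sigma+\alpha_i$. Put $A_{ii}:=\alpha-\alpha_i\ge0$, so that $\bar\sigma+\alpha_i=\ell-A_{ii}$.

The input cancels in $\dot x_i/p_i(x_i)-\dot x_i^d/p_i(x_i^d)$. Multiplying this difference by the sign of $x_i-x_i^d$ gives (8) with

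$$f(t)=Bz(t-\tau(t))+D\mathbf 1.\tag{10}$$

Let $\Gamma:=\hat\kappa/\bar\sigma$ and $\Gamma_1:=\Gamma/(1-\underline\sigma\Gamma)$, which is the gain in (6). Since $\underline\sigma\Gamma<1$, some $\lambda\in(0,\bar\sigma)$ satisfies

$$\theta:=\underline\sigma e^{\lambda\tau_0}\int_0^\infty e^{\lambda s}H(s)\,ds<1.$$

Set $W(t):=\sup_{-\tau_0\le s\le t}e^{\lambda s}(|z(s)|_\infty-\Gamma_1D)_+$. By (9), (10) and the identity $\Gamma(1+\underline\sigma\Gamma_1)=\Gamma_1$,

$$|z(s)|_\infty\le H(s)Z_0+\theta e^{-\lambda s}W(t)+\Gamma_1D,\qquad0\le s\le t.$$

Hence $W(t)\le(\kappa\ell/\bar\sigma)Z_0+\theta W(t)$. This is (6) with $C=\kappa\ell/(\bar\sigma(1-\theta))$. ∎

**Remark 3.** Halanay's inequality applied to $\max_iV_i$ requires $\kappa(\alpha+\underline\sigma)<\ell$. It certifies nothing when $\kappa\alpha>\ell$, and state-dependent weights do not help.

To see this, take the string $\dot x_k=p(x_k)(-\ell x_k+\alpha x_{k+1}+u_k)$, with $x_{N+1}=0$ and $p$ of range $(1,\kappa)$. Suppose that $\max_k\vartheta_k(x_k)|\delta x_k|/p(x_k)$, with smooth $\vartheta_k>0$, is nonincreasing along the variational dynamics for every input. At a positive variation for which all terms of the maximum are equal, we need

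$$\frac{\vartheta_k'}{\vartheta_k}\dot x_k-\ell p(x_k)+\alpha p(x_{k+1})\frac{\vartheta_k}{\vartheta_{k+1}}\le0,$$

with the last term absent for $k=N$. The input makes $\dot x_k$ arbitrary, so each $\vartheta_k$ is constant. It follows that $\vartheta_{k+1}/\vartheta_k\ge\kappa\alpha/\ell$. For $\kappa\alpha>\ell$, every such metric thus has distortion exponential in $N$, although these strings are scalable by Proposition 1.

The next result describes the effect of the delay window.

**Proposition 2.** *We have $\kappa^*(0)=1$. For $h>0$, with $m:=\min\{\ell h,\alpha/\bar\sigma\}$,*

$$\max\{\kappa,\ \mu m/9\}\le\kappa^*(h)\le\kappa(1+m),\tag{11}$$

*and $\kappa^*(h)>\kappa$ if $\alpha>0$. Moreover,*

$$\lim_{h\downarrow0}\kappa^*(h)=\kappa,\qquad\lim_{h\to\infty}\kappa^*(h)=\hat\kappa.$$

**Remark 4.** The condition in (1) is therefore the exact threshold in the limit of vanishing delay variation. When $\alpha>0$, it is insufficient for every fixed positive variation. None of these bounds depends on $\tau_1$.

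**Remark 5.** The sufficient conditions in Propositions 1 and 2 use only (8) and (10). They apply to any network, including one with vector-valued agents, that has storage functions satisfying these inequalities. The proofs are unchanged if each link has its own delay in the window.

*Proof of the upper bounds in Proposition 2.* Fix $\lambda\in(0,\bar\sigma)$ and $t\ge0$. Write $[y]:=\int_0^te^{\lambda s}y(s)\,ds$, $J:=\max_i[z_i]$ and $F:=\max_i[f_i]$. Multiply the differential inequality in (8) by $e^{\lambda s}$ and integrate. Since $V\le z$,

$$e^{\lambda t}V_i(t)+(\ell-\lambda)[z_i]\le Z_0+\alpha J+F.\tag{12}$$

In particular, $J\le(Z_0+F)/(\bar\sigma-\lambda)$.

If $h=0$, then (10) gives

$$F\le\underline\sigma e^{\lambda\tau_0}(\tau_0Z_0+J)+De^{\lambda t}/\lambda.$$

If $h>0$, let $y:=Az+f$ and $\tilde z:=z$ at nonnegative times, and let $y:=0$ and $\tilde z:=Z_0\mathbf 1$ at negative times. Since $\dot V\le y$ and $y\ge0$,

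$$z_j(s-\tau(s))\le\kappa\tilde z_j(s-\tau_0)+\kappa\int_{s-\tau_0}^{s-\tau_1}y_j,\qquad s\ge0.$$

As $[y_j]\le\alpha J+F$, we obtain

$$F\le\kappa\underline\sigma e^{\lambda\tau_0}\big(\tau_0Z_0+J+h(\alpha J+F)\big)+De^{\lambda t}/\lambda.$$

Insert the bound on $J$. As $\lambda\to0$, the coefficient of $F$ on the right tends to $\underline\sigma/\bar\sigma$ if $h=0$, and to $\kappa(1+\ell h)\underline\sigma/\bar\sigma$ if $h>0$. When this limit is below $1$, a small $\lambda$ gives $F+J\le C'(Z_0+De^{\lambda t})$, with $C'$ independent of $t$ and of the network. Then (12) and $z\le\kappa V$ give scalability.

Hence $\kappa^*(0)\le1$ and $\kappa^*(h)\le\kappa(1+\ell h)$. Proposition 1(i) and (7) also give $\kappa^*(h)\le\hat\kappa\le\kappa(1+\alpha/\bar\sigma)$. ∎

## V. Using the results to construct non-scalable networks

An input can impose any smooth time course on $p_i(x_i^d(t))$ within the range of a strictly increasing $p_i$. We use this freedom to concentrate a constant disturbance into a peak. The delay then samples the peak and holds it, which provides a larger constant disturbance for the next part of the network.

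### A. Cascades of periodic modules

A *module of period $T$* consists of a finite matrix $A\ge0$ and piecewise continuous $T$-periodic functions $q_i$ with values in $[1,\kappa]$. The matrix has zero diagonal and at most one nonzero entry per row, equal to $\alpha$. Indices start at $0$, and $Q:=\operatorname{diag}(q_i)$. Consider

$$\dot w=(A-\ell I)Q(t)w+\mathbf 1.\tag{13}$$

The transition matrix $U$ is nonnegative by Lemma 1. It decays exponentially by Lemma 3, applied to the homogeneous equation with $V=|w|$ and $z=Q|w|$. Thus (13) has a unique periodic solution

$$w^*(t)=\int_{-\infty}^tU(t,s)\mathbf 1\,ds>0.$$

We call $G:=\kappa\max_tw_0^*(t)$ the *gain* of the module.

**Proposition 3.** *Suppose that a module of period $T\le h$ has gain $G$.*

*(i) If $\underline\sigma G>1$, then $\mathcal C(\underline\sigma,h)$ contains a fragile family. In particular, $\kappa^*(h)\ge\bar\sigma G$.*

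*(ii) If $\mathcal C(\underline\sigma,h)$ is scalable with gain function $\gamma$, then $\gamma(s)\ge sG\sum_{j\ge0}(\underline\sigma G)^j$ for all $s>0$.*

*Proof.* Fix $G'\in(0,G)$, and shift time so that $w_0^*$ is maximal at $0$.

*Step 1: smoothing.* Choose an integer $\nu$ with $\kappa\int_{-\nu T}^0(U(0,s)\mathbf 1)_0\,ds>G'$. For $0<\varepsilon<\min\{1/2,T\}$, choose smooth $T$-periodic functions $\tilde q_i$ with values in $(1,\kappa)$ such that

$$\int_0^T|\tilde q_i-q_i|\le\varepsilon,\qquad\tilde q_0(0)\ge\kappa-\varepsilon.$$

Let $\chi$ be the indicator of the union of the intervals $[kT+\tau_1,(k+1)T+\tau_1-\varepsilon]$, $k\in\mathbb Z$. Put

$$E(t):=(1-\varepsilon)A\big(\tilde Q(t)-\varepsilon I\big)-\ell\big(\tilde Q(t)+\varepsilon I\big),$$

which has nonnegative off-diagonal entries, and let $v$ solve

$$\dot v=E(t)v+(1-\varepsilon)\chi(t)\mathbf 1,\qquad v(-\nu T)=0.\tag{14}$$

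As $\varepsilon\to0$, the coefficients of (14) stay bounded and converge to those of (13) in $L^1(-\nu T,0)$. By Gronwall's inequality we can fix $\varepsilon$ with $(\kappa-2\varepsilon)v_0(0)\ge G'$.

*Step 2: the networks.* For $\eta>0$ let

$$p(x):=\frac{\kappa+1}2+\frac{\kappa-1}2\tanh\frac x\eta,\qquad\xi_i(t):=p^{-1}(\tilde q_i(t)).$$

Since $\xi_i=O(\eta)$, we can fix $\eta$ with $\tanh'(\xi_i(t))\ge1-\varepsilon/2$ for all $i$ and $t$.

The network $\Sigma_L$ consists of $L$ copies of the module. Each copy has weights $A$, amplification $p$, leak $c_i(x)=\ell x$ and tanh activations. Every neuron of copy $j\ge2$ also receives a delayed link of weight $\underline\sigma$ from neuron $0$ of copy $j-1$.

Set $\tau(t)=t-kT$ on the $k$-th interval defining $\chi$, and interpolate linearly between these intervals. This delay is continuous and $T$-periodic, with values in $[\tau_1,\tau_1+T]$.

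Define the inputs by solving (5) for $u_i$, with $d=0$ and with every copy equal to $\xi$. They are continuous, periodic and $O(\eta)$, uniformly in $L$. Thus $\Sigma_L\in\mathcal C(\underline\sigma,h)$, and $\xi$, repeated in each copy, is a desired solution. Applying Lemma 3 to the copies in turn shows that each $\Sigma_L$ is ISS.

*Step 3: amplification.* By uniform continuity there is $\delta_0>0$ such that, on every interval $[\xi_i(t),\xi_i(t)+\delta_0]$, we have $|p-\tilde q_i(t)|\le\varepsilon$ and $\tanh'\ge1-\varepsilon$.

Start from the desired history and apply $d_i\equiv\delta>0$. Lemma 1, applied copy by copy, gives $x\ge x^d$. Suppose that $|z(t)|_\infty\le\delta_0$ for all $t$. In any copy, the variables $w_i:=\int_{\xi_i}^{x_i}ds/p(s)\ge0$ then satisfy

$$(\tilde q_i-\varepsilon)w_i\le z_i\le(\tilde q_i+\varepsilon)w_i,\qquad\tanh x_i-\tanh\xi_i\ge(1-\varepsilon)z_i.$$

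Let $S_j$ be $\liminf_{k\to\infty}z_0(kT)$ in copy $j$, and let $S_0:=0$. Take $S=0$ or any $S\in(0,S_{j-1})$. While $\chi=1$, the delayed links read the preceding copy at a multiple of $T$. At other times their contribution to $\dot w$ is nonnegative. For all large $t$, copy $j$ therefore satisfies

$$\dot w\ge E(t)w+(\delta+\underline\sigma S)(1-\varepsilon)\chi(t)\mathbf 1.$$

Comparison with (14) on $[(k-\nu)T,kT]$ gives $w_0(kT)\ge(\delta+\underline\sigma S)v_0(0)$ for large $k$. Also $z_0(kT)\ge(\kappa-2\varepsilon)w_0(kT)$. Hence $S_j\ge G'(\delta+\underline\sigma S_{j-1})$, and

$$\sup_t|z(t)|_\infty\ge\delta G'\sum_{j=0}^{L-1}(\underline\sigma G')^j.\tag{15}$$

*Step 4: conclusion.* For (i), choose $G'$ with $\underline\sigma G'>1$. If $\{\Sigma_L\}$ were scalable, we could pick $\delta$ with $\gamma(\delta)\le\delta_0$. Then (15) would hold for all $L$ with its left side at most $\delta_0$, which is impossible.

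For (ii), note that the class is invariant under scaling. For $a>0$, the function $ax$ solves (5) with data $p_i(\cdot/a)$, $ac_i(\cdot/a)$, $ag_i(\cdot/a)$, $ag_i^{(\tau)}(\cdot/a)$, $au$ and $ad$, and these data satisfy A1–A4. Taking $a=s/\delta$ shows that $|z|_\infty\le\delta\gamma(s)/s$ in Step 3. For small $\delta$ this is at most $\delta_0$, so (15) applies. Divide by $\delta$, and let $L\to\infty$ and $G'\uparrow G$. ∎

### B. Two modules

*A travelling front:* Take neurons $0,\dots,n+2$, with $A_{k,k+1}=\alpha$ for $k\le n+1$ and $A_{n+2,n+1}=\alpha$. Set $q_{n+1}=q_{n+2}\equiv1$, so that $w_{n+1}^*=w_{n+2}^*\equiv1/\bar\sigma$. For $k\le n$, let

$$q_k(t):=\rho(-\ell t-k\Delta),\qquad-T<t\le0,$$

extended periodically. A front moves towards neuron $0$ at constant speed. Neurons behind it are fast and neurons ahead of it are slow, so deviations collect at the front.

Let $Y(t):=\sum_{k\le n}r^k\phi_k(-\ell t)w_k^*(t)$ on $[-T,0]$. By (4) and (13), all terms in $w_0^*,\dots,w_n^*$ cancel from $\dot Y$, leaving

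$$\dot Y=\sum_{k\le n}r^k\phi_k(-\ell t)+\frac\alpha{\bar\sigma}r^n\phi_n(-\ell t).$$

Since $Y(0)=w_0^*(0)$ and $Y(-T)\ge0$,

$$G\ge\frac\kappa\ell\sum_{k<n}r^k\int_0^{\ell T}\phi_k+\frac{\kappa r^n}{\bar\sigma}\int_0^{\ell T}\phi_n.\tag{16}$$

If $\ell T\ge2n+2$, the last term and Lemma 2(iii) give

$$\bar\sigma G\ge r^n\big(\tfrac34\kappa+\mu n\big).\tag{17}$$

*Three neurons:* Take the same matrix with $n=0$. Let $q_0\equiv1$ and $q_1=q_2=q$, where $q$ equals $1$ on half of the period and $\kappa$ on the other half. Then $w_1^*=w_2^*$, and

$$\dot w_1^*=-\bar\sigma qw_1^*+1,\qquad\dot w_0^*=-\ell w_0^*+\alpha qw_1^*+1.$$

Averaging over a period shows that $qw_1^*$, and hence $w_0^*$, has mean $1/\bar\sigma$. The function $qw_1^*$ has jumps, so $w_0^*$ is not constant if $\alpha>0$. For every $T>0$ we obtain

$$\bar\sigma G\ge\kappa,\qquad\text{strictly if }\alpha>0.\tag{18}$$

### C. Completing the proofs

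*Proof of Proposition 1(ii) and (iii).* By Lemma 2(ii), the first sum in (16) increases to $\Gamma=\hat\kappa/\bar\sigma$ as $n,T\to\infty$. Part (iii) follows from Proposition 3(i).

Under the hypothesis of (ii), Proposition 3(ii) applies to all these modules with the same $\gamma$. Monotone convergence gives $\gamma(s)\ge s\Gamma\sum_{j\ge0}(\underline\sigma\Gamma)^j$. The series must converge, so $\underline\sigma\Gamma<1$, and summing it gives the stated bound. ∎

*End of the proof of Proposition 2.* The neuron $\dot x=-\bar\sigma x+\bar\sigma x(t-\tau_1)+d$ has every constant as an unperturbed solution, so it is not ISS. Hence $\kappa^*(0)\ge1$.

For $h>0$, use Proposition 3(i) with $T=h$. By (18), $\kappa^*(h)\ge\kappa$, strictly if $\alpha>0$. This proves the lower bound in (11) for $m<2$, because $\mu<\kappa$.

For $m\ge2$, take $n:=\lfloor m/2\rfloor-1$. Then

$$2n+2\le\ell h,\qquad r^n\ge e^{-n\bar\sigma/\alpha}\ge e^{-1/2},\qquad n+\tfrac34\ge\tfrac3{16}(2n+4)\ge\tfrac3{16}m.$$

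By (17), $\kappa^*(h)\ge\frac3{16}e^{-1/2}\mu m\ge\mu m/9$.

The limit as $h\downarrow0$ follows from (11). The limit as $h\to\infty$ follows from Proposition 1(i) and (iii). ∎

## VI. Numerical examples

The table lists rounded values of $\hat\kappa$, obtained by solving (2).

| $\alpha/\bar\sigma$ | 0 | 1 | 9 | 99 |
|---|---|---|---|---|
| $\kappa=2$ | 2 | 2.45 | 5.24 | 33.1 |
| $\kappa=4$ | 4 | 5.80 | 19.0 | 164 |

Take $\kappa=4$, $\bar\sigma=1$ and $\alpha=99$. For constant inputs, (1) permits $\underline\sigma<0.25$ and bounds the delay-free gain by $4$. For time-varying inputs, the exact delay-free gain is about $164$. The threshold on $\underline\sigma$ is then:

- $1$ for constant delays;
- between $0.227$ and $0.25$ for $h=10^{-3}$;
- about $0.0061$ in the limit of wide windows.

The max-separable argument of Remark 3 certifies none of these cases.

For a concrete failure, let $\underline\sigma=0.05$, one fifth of the limit in (1), and let $h=2$. The front module with $n=99$ and $T=2$ has $102$ neurons, and (17) gives $G>60$. In the resulting cascade, each module at least triples the sampled deviation $S_j$, as long as deviations remain small.

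## VII. Conclusions and discussion

For the class defined by A1–A4, the condition and gain of [1, Proposition 4] extend to time-varying inputs when $\kappa$ is replaced by $\hat\kappa$. Neither can then be improved independently of the delay. The growth of $\hat\kappa$ is caused by fronts that collect the disturbances of many neurons.

Two limitations remain. For $0<h<\infty$ and $\alpha>0$, we have determined $\kappa^*(h)$ only within a factor $1+9\kappa/\mu$. Also, the class does not restrict how fast $p_i(x_i^d(t))$ varies, and the jump of $\kappa^*$ at $h=0$ is obtained using this freedom. The threshold under such a restriction is open.

## Appendix: Proof of Lemma 2

By induction on (4), $0\le\phi_k\le1$. Extend each $\phi_k$ by zero to $t<0$, fix $r\in(0,1)$, and set

$$\Psi(y):=\sum_{k\ge0}r^k\phi_k(k\Delta+y).$$

This function is bounded, and it is Lipschitz on $(-\infty,0)$ and on $[0,\infty)$. Only $\phi_0$ has a jump, so $\Psi(0)-\Psi(0^-)=1$. By (4),

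$$\Psi'(y)=\rho(y)\big(r\Psi(y+\Delta)-\Psi(y)\big).\tag{19}$$

*The half-line $y\ge0$.* By (3), $e^{-(1-\zeta)y}$ solves (19) there. The bounded function $\Theta(y):=\Psi(y)-\Psi(0)e^{-(1-\zeta)y}$ therefore satisfies

$$\Theta(y)=r\int_0^ye^{s-y}\Theta(s+\Delta)\,ds.$$

Thus $\sup|\Theta|\le r\sup|\Theta|$, and $\Psi(y)=\Psi(0)e^{-(1-\zeta)y}$ for $y\ge0$.

*The half-line $y<0$.* The identity $e^{(\kappa-1)\Delta}=\kappa$ gives

$$\kappa re^{-(\kappa-\zeta)\Delta}=\zeta,\qquad\int_0^\Delta e^{(\kappa-\zeta)y}\Psi(y)\,dy=\Psi(0).$$

Let $X:=\int_{-\infty}^0e^{(\kappa-\zeta)y}\Psi(y)\,dy$. Multiplying (19) by $e^{(\kappa-\zeta)y}$ and integrating over $y<0$ yields

$$\Psi(0^-)-(\kappa-\zeta)X=\zeta\big(X+\Psi(0)\big)-\kappa X.$$

Hence $\Psi(0^-)=\zeta\Psi(0)$, and the jump condition gives $\Psi(0)=1/(1-\zeta)$. Moreover,

$$\sum_{k\ge1}r^k\omega_k(k\Delta)=r\Psi(\Delta)-\Psi(0^-)=0.$$

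This holds for all $r\in(0,1)$, and the $\omega_k$ do not depend on $r$. Therefore $\omega_k(k\Delta)=0$ for every $k\ge1$.

*Proof of (i).* We show by induction that $\omega_k\ge0$ on $[0,k\Delta)$ and $\omega_k\le0$ on $[k\Delta,\infty)$. This holds for $\omega_0=-e^{-t}$.

Let $k\ge1$. On $[0,k\Delta]$ we have $(e^{\kappa t}\omega_k)'=e^{\kappa t}\dot\phi_{k-1}$. So $e^{\kappa t}\omega_k$ starts from a nonnegative value, is nondecreasing until $(k-1)\Delta$, and is then nonincreasing until it vanishes at $k\Delta$. It is therefore nonnegative on this interval. For $t>k\Delta$ we have $(e^t\omega_k)'=e^t\dot\phi_{k-1}\le0$, so $\omega_k\le0$.

With these signs, (4) reads $\dot\phi_k=\max\{\omega_k,\kappa\omega_k\}$. The functions $\pi_k$, with $\pi_{-1}=0$, solve the same cooperative system, because $\dot\pi_k=\pi_{k-1}-\pi_k\le0$. Since $\pi_k(0)=1$, Lemma 1 gives $\phi_k\le\pi_k$.

*Proof of (ii) and (iii).* Let $M_k:=\phi_k(k\Delta)=\max\phi_k$. Then $M_0=1$, $M_k=\phi_{k-1}(k\Delta)\le M_{k-1}$, and

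$$\sum_{k\ge0}r^kM_k=\Psi(0)=\frac1{1-\zeta}.$$

Since $r=\zeta e^{\Delta(1-\zeta)}$, Abel's theorem gives

$$\lim_{k\to\infty}M_k=\lim_{r\to1}\frac{1-r}{1-\zeta}=1-\Delta=\frac{\mu}{\kappa-1}.\tag{20}$$

For $k\ge1$, divide (4) by $\rho(t-k\Delta)$ and integrate to get $I_{k-1}-I_k=M_k/\kappa-M_k$. As $I_0=1$,

$$\kappa I_k=1+(\kappa-1)\sum_{j=0}^kM_j.$$

Multiplying by $(1-r)r^k$ and summing gives $1+(\kappa-1)/(1-\zeta)$. Together with (20) this proves (ii), the case $r=0$ being immediate. The bounds on $I_k$ follow from $1-\Delta\le M_j\le1$.

Finally, $\pi_k(t)=\Pr(S>t)$ for an Erlang variable $S$ with mean and variance $a=k+1$. Since $(y-a)_+\le y^2/(4a)$ for all real $y$,

$$\int_{2a}^\infty\phi_k\le\mathbb E(S-2a)_+\le\frac{\mathbb E(S-a)^2}{4a}=\frac14.\qquad∎$$
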